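# The Sample Complexity of Denoising Poisson Signals without Channel Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frey, Manton, and Zhu showed that a Poisson signal can be separated from Poisson noise without knowing how many sources generate either, provided that the ratio of the two source intensities is irrational. We ask how many observations this takes when there are about $N$ sources of each type, and which intensities require the fewest. For one signal type and one noise type, the number of observations has exponent $2\mu-1$ in $N$, where $\mu$ is the irrationality exponent of the ratio. For $n\ge3$ types with rationally independent intensities, the exponent is $2n-1$ for almost all intensities and for all algebraic ones. The optimal exponents, however, do not depend on $n$: they are $5$ for approaching the Bayes envelope and $2+\sqrt5$ for making the relative error vanish. For three types, we determine the entire trade-off between accuracy and sample size. One mixture denoiser attains all of these exponents, whereas the prior used in the original experiments needs $N^4$ observations where $N^3$ suffice.

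## I. Introduction

A denoiser that knows neither the source nor the channel has to learn both from the noisy signal. Frey, Manton, and Zhu [1] showed that a Bayes mixture does this for every countable family of i.i.d. distributions in which the noisy marginal determines the joint distribution. In their main example, signal and noise come from unknown numbers of Poisson sources with known intensities, and this condition holds exactly when the intensity ratio is irrational. They caution that a ratio can be "almost rational" [1, Remark 3], but they do not quantify the effect.

In this work, we study the following question: *how many observations are needed to denoise such a signal when the number of sources is large, and how small can this number be made by the choice of intensities?* We allow several types of signal and noise sources. Identifying the counts of $n$ types takes at least of order $N^{2n-1}$ observations, whatever the intensities are. A denoiser only needs the total intensity of the signal. We show that this makes no difference for typical intensities, while for the best intensities it removes the dependence on $n$ from the exponent.

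### A. Prior Work

*a) Universal denoising:* The discrete universal denoiser [2] assumes a known channel, and channel uncertainty on finite alphabets is treated in [3]. Mixtures are nearly optimal in Poisson empirical Bayes [4], where the channel is again known. For the present model, [1] proves convergence without a rate for bounded and self-information losses. The distance loss considered here is studied there only numerically. Our statistical arguments are standard: a two-point modulus of continuity as in [5], and posterior concentration as in [6].

*b) Diophantine approximation in communications:* Real interference alignment [7], [8] separates integer-valued signals by means of rationally independent gains. Our upper bounds for typical intensities use the same minimum-distance idea.

*c) Approximation with constraints:* Our problem leads to small values of a linear form at integer points that avoid a neighborhood of a subspace. Schmidt [9] proved that, in three variables, points in a cone always achieve the golden ratio as an exponent. Moshchevitin [10] showed that they need not achieve Dirichlet's exponent $2$, and Roy [11] proved that the golden ratio is optimal. Champagne and Roy [12] extended this to higher dimensions. Thurnheer [13] considered regions that are wider than cones, and as we recall it, the cubic and the threshold in Theorem 4 occur in his lower bounds. We therefore claim no novelty for the inequality of Appendix B, which we prove in the form we need.

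Our constructions must keep all exceptionally good approximations close to a subspace that depends on the intensities themselves. They build on Khintchine's singular vectors [14] and on the widely separated scales of [11]. We know of no earlier proof that the cubic is sharp.

### B. Contributions and Outline

Our contributions are the following:

- We bound the minimax regret from both sides in terms of one arithmetic quantity. A single mixture achieves the upper bound.
- We determine the sample complexity exponent for every pair of intensities and for typical intensities of any number of types.
- We determine the best possible exponents, $5$ and $2+\sqrt5$, for every number $n\ge3$ of types, and the full trade-off for $n=3$.
- We show that the prior used in [1] loses a factor of order $N$.

Section II states the problem and the regret bounds. Section III contains the results on sample complexity, and Section IV treats the prior of [1]. The longer proofs are in the appendix.

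### C. Notation

We write $\|\cdot\|$ for the maximum norm and $\varphi=(1+\sqrt5)/2$. The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants $c,C>0$ may depend on the intensities and on fixed exponents and tolerances, but not on $N$, $T$, or $\theta$. A vector is *independent* if its entries are linearly independent over $\mathbb Q$. Minkowski's two convex body theorems and the basic facts on continued fractions are used as in [15].

## II. Regret and Confusion Width

**Problem 1** *(Poisson denoising).* There are $k\ge1$ signal types and $m\ge1$ noise types. Let $n=k+m$, and let $\lambda\in(0,\infty)^n$ be a known, independent vector of intensities. Define
$$S(v)=\sum_{i\le k}\lambda_iv_i,\qquad L(v)=\sum_{i\le n}\lambda_iv_i .$$
For an unknown vector $\theta\in\mathbb N^n$ of source counts:

- Nature draws mutually independent $X_t\sim\mathrm{Pois}(S(\theta))$ and $Z_t\sim\mathrm{Pois}(L(\theta)-S(\theta))$ for $t=1,\dots,T$.
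- The denoiser observes $\tilde X_t=X_t+Z_t$ for all $t$ and computes real estimates $\hat X_1,\dots,\hat X_T$.
- It incurs the loss $\sum_t|\hat X_t-X_t|$.

The case $k=m=1$ is [1, Example 3]. Independence of $\lambda$ generalizes the irrationality assumption made there and says that $\theta$ is identifiable.

As in [1], the per-component regret $\bar R_T(\theta)$ is the expected loss per component minus that of the best denoiser that knows $\theta$. The *mixture denoiser* with prior $w$ outputs a median of $X_t$ given $\tilde X^T$ under the $w$-mixture of the joint distributions. We put
$$\Theta_N=\{N,\dots,2N\}^n,\qquad \bar R^*(N,T)=\inf\max_{\theta\in\Theta_N}\bar R_T(\theta),$$
where the infimum is over all denoisers, including those that know $N$.

**Definition 1** *(Sample complexity exponent).* For $\beta\in[0,1]$, let $\tau_\beta(\lambda)$ be the infimum of all $\tau\ge1$ such that $\sup_{T\ge N^\tau}\bar R^*(N,T)=o(N^\beta)$ as $N\to\infty$.

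On $\Theta_N$, the signal has order $N$ and the Bayes envelope has order $\sqrt N$ per component. Thus $\beta=1$ asks for vanishing relative error, $\beta=1/2$ asks that the ratio of the loss to the Bayes envelope tend to one, and $\beta=0$ asks for vanishing regret. Clearly, $\tau_\beta$ is nonincreasing in $\beta$.

**Definition 2** *(Confusion width).* Let
$$W(N,\delta)=\max\{|S(v)|:\ v\in\mathbb Z^n,\ \|v\|\le N,\ |L(v)|\le\delta\},$$
and let $\gamma_\beta(\lambda)$ be the infimum of all $\gamma>0$ such that $W(N,N^{-\gamma})=o(N^\beta)$.

The observations determine $L(\theta)$ up to about $\sqrt{N/T}$. The confusion width measures how uncertain this leaves the signal intensity.

**Theorem 1** *(Regret bounds).* Let $\delta=\sqrt{N/T}$. Then
$$\bar R^*(N,T)\ge c\,W(N,\delta)-C\sqrt N. \tag{1}$$
The mixture denoiser with prior $w(\theta)\propto\|\theta\|^{-n-1}$ satisfies, for every $K\ge1$,
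$$\max_{\theta\in\Theta_N}\bar R_T(\theta)\le C\left(W(CN,K\delta)+K\delta+Ne^{-cK^2}\right). \tag{2}$$

The proof is given in Appendix A. Taking $T=\lceil N^\tau\rceil$ in (1) and $K=\log N$ in (2), we obtain
$$\tau_\beta\le1+2\gamma_\beta\quad\text{for all }\beta\in[0,1],\qquad\text{with equality for }\beta>1/2. \tag{3}$$
Every upper bound on $\tau_\beta$ below comes from (2). All of them are therefore attained by one prior, which depends on none of $N$, $T$, $\beta$, and $\lambda$.

## III. Sample Complexity

### A. One signal type and one noise type

The irrationality exponent $\mu(\alpha)\in[2,\infty]$ is the supremum of all $\mu$ for which $|\alpha-p/q|<q^{-\mu}$ has infinitely many solutions. The number $\alpha$ is *badly approximable* if $\inf_{p\in\mathbb Z,\,q\ge1}q|q\alpha-p|>0$.

**Theorem 2** *(Two types).* Let $k=m=1$ and $\alpha=\lambda_1/\lambda_2$.

1. For every $\beta\in[0,1]$, we have $\tau_\beta=2\mu(\alpha)-1$.
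2. We have $\bar R^*(N,T)=o(N)$ along every sequence with $N\to\infty$ and $T/N^3\to\infty$ if and only if $\alpha$ is badly approximable.

*Proof.* If $\gamma>\mu(\alpha)-1$, then $W(N,N^{-\gamma})=0$ for large $N$. If $\gamma<\mu(\alpha)-1$, there are infinitely many $v=(q,-p)$ with $|L(v)|\le\|v\|^{-\gamma}$, and these satisfy $|S(v)|\asymp\|v\|$. Hence $\gamma_0=\gamma_1=\mu(\alpha)-1$, and the first claim follows from (3).

If $\alpha$ is badly approximable, then $W(CN,c/N)=0$ for some $c>0$. Apply (2) with $K\to\infty$ so slowly that $K\delta\le c/N$. Otherwise, take a sequence of points $v\ne0$ with $\|v\|\,|L(v)|\to0$, and set $N=\|v\|$ and $T=\lfloor N/L(v)^2\rfloor$. Then $T/N^3\to\infty$, while (1) gives $\bar R^*(N,T)\gtrsim N$. ∎

The ratio $\sqrt{3/2}$ used in [1] is a quadratic irrational and hence badly approximable, so it achieves the optimal order $N^3$. For a Liouville ratio, no polynomial number of observations suffices.

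### B. Typical intensities

The next lemma produces small values of $L$ at points where a second form is large.

**Lemma 1** *(Rounding).* Let $F$ be a linear form on $\mathbb R^n$ that is not a multiple of $L$. Suppose that $n$ linearly independent integer points $y$ satisfy $\|y\|\le R$ and $|L(y)|\le\delta$. Then there is $v\in\mathbb Z^n$ with $\|v\|\lesssim R$, $|F(v)|\ge R$, and $|L(v)|\le n\delta$.

*Proof.* Choose a real point of norm $O(R)$ at which $L=0$ and $F=CR$. Expand it in the given points and round the coefficients. This changes $L$ by at most $n\delta$ and $F$ by $O(R)$, so a large $C$ suffices. ∎

**Theorem 3** *(Typical intensities).* For almost every $\lambda$, and for every independent $\lambda$ with algebraic entries, we have $\tau_\beta=2n-1$ for all $\beta\in[0,1]$.

*Proof.* In both cases, for every $\varepsilon>0$,
$$|L(v)|\gtrsim\|v\|^{1-n-\varepsilon}\qquad(v\in\mathbb Z^n\setminus\{0\}).$$
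For almost every $\lambda$, this is the Borel–Cantelli lemma. For algebraic $\lambda$, it is Schmidt's theorem on linear forms [16, Ch. VI]. It gives $\gamma_0\le n-1$.

The body $\{\|v\|\le N,\ |L(v)|\le N^{1-n}\}$ has volume $\asymp1$, and by the same inequality its first minimum is $\gtrsim N^{-\varepsilon}$. By Minkowski's second theorem, its last minimum is $\lesssim N^{n\varepsilon}$. Lemma 1 with $F=S$ gives points with $|S(v)|\asymp\|v\|\asymp N^{1+n\varepsilon}$ and $|L(v)|\lesssim N^{1-n+n\varepsilon}$. Thus $\gamma_1\ge n-1$, and (3) applies. ∎

No choice of intensities improves on this exponent if the goal is to identify $\theta$. By the pigeonhole principle, two parameters in $\Theta_N$ have values of $L$ within $O(N^{1-n})$. Their observation laws have bounded divergence as long as $T\le N^{2n-1}$.

### C. The best possible intensities

For $\beta\in[4/7,1]$, let $g(\beta)$ be the positive root of
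$$f_\beta(\gamma)=\gamma^3-2(1-\beta)\gamma^2-2\gamma-\beta .$$
This root is unique by Descartes' rule. Since $f_\beta(2)=7\beta-4$ and $f_\beta(\varphi)=(1-\beta)(1-2\varphi^2)$, it lies in $[\varphi,2]$, with $g(4/7)=2$ and $g(1)=\varphi$. For $\beta<4/7$, put $g(\beta)=2$. Our main result is the following.

**Theorem 4** *(Optimal intensities).* Let $n\ge3$. Every independent $\lambda$ satisfies
$$\tau_\beta(\lambda)\ge1+2g(\beta)\qquad(0\le\beta\le1).$$
Equality holds for some independent $\lambda$ in each of the following cases:

1. $k,m$ are arbitrary and $\beta\le4/7$. The optimal exponent is $5$.
2. $k,m$ are arbitrary and $\beta=1$. The optimal exponent is $2+\sqrt5\approx4.236$.
3. $n=3$ and $\beta$ is arbitrary.

The lower bound is proved in Appendix B and the constructions are in Appendix C. We first describe the idea.

An approximate integer relation $L(v)\approx0$ obstructs identification, but it does not obstruct denoising if $S(v)$ is small too. Good intensities have many such relations at every scale, so that they behave like fewer types. Independence forces each relation to break eventually, and the cost of replacing it determines the exponent.

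For $\beta=1$, a replacement takes place when $\lambda$ is within $Q^{-1-e}$ of a rational vector with denominator $Q$. It creates values $|L|\approx N^{-e}$ at scale $N=Q$ and values $|L|\approx N^{-1-1/e}$ at scale $N=Q^e$. The two costs balance at $e=\varphi$.

**Remark 1.** For $n\ge4$ and $4/7<\beta<1$, we do not determine the optimal exponent. Theorem 4 places it between $1+2g(\beta)$ and $5$. For $n\ge4$, the optimal intensities form a null set by Theorem 3, so the result describes a fundamental limit and not a robust design rule.

## IV. The Geometric Prior

Every prior with full support yields convergence in [1, Theorem 2]. The sample complexity, however, depends on the prior. The experiments in [1] use $w(\theta)=2^{-\theta_1-\theta_2}$, which strongly favors explaining the observations by sources of the more intense type.

**Theorem 5** *(Cost of the geometric prior).* Let $k=m=1$, let $\lambda_1/\lambda_2$ be badly approximable, and consider the mixture denoiser with prior $2^{-\theta_1-\theta_2}$. For all large $N$ and every $\theta\in\Theta_N$,
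$$\bar R_T(\theta)\ge cN\quad\text{if }C\le T\le cN^4,\qquad \bar R_T(\theta)\le e^{-N}\quad\text{if }T\ge CN^4 .$$

The proof is given in Appendix D.

## Appendix

### A. Proof of Theorem 1

The divergence between Poisson laws with means $y$ and $l$ is $d(y,l)=l-y+y\log(y/l)$, and
$$\frac{(l-y)^2}{2\max(l,y)}\le d(y,l)\le\frac{(l-y)^2}{l}. \tag{4}$$

*Lower bound.* Let $v$ attain $W(N,\delta)$, and choose $\theta,\theta'\in\Theta_N$ with $\theta'-\theta=v$. By (4), the divergence $D$ between the two laws of $\tilde X^T$ is $O(1)$. The Bretagnolle–Huber inequality shows that the minimum of their p.m.f.s has total mass at least $e^{-D}/2$. Hence, for every denoiser and every $t$,
$$\mathbb E_\theta|\hat X_t-S(\theta)|+\mathbb E_{\theta'}|\hat X_t-S(\theta')|\gtrsim|S(v)| .$$
Under either parameter, the mean absolute deviation of $X_t$ is $O(\sqrt N)$, and so is the Bayes envelope. Averaging over $t$ proves (1).

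*Upper bound.* Fix $\theta\in\Theta_N$. Put $\Lambda=L(\theta)\asymp N$, $\rho_{\theta'}=S(\theta')/L(\theta')$, and $V=T^{-1}\sum_t\tilde X_t$. The posterior is
$$w(\theta'\mid\tilde X^T)\propto w(\theta')e^{-Td(V,L(\theta'))}. \tag{5}$$

Given $\theta'$ and $\tilde X^T$, the law of $X_t$ is binomial with parameters $\tilde X_t$ and $\rho_{\theta'}$. Two such laws can be coupled with mean distance $\tilde X_t|\rho_{\theta'}-\rho_\theta|$. The difference between the losses of two estimates is a $2$-Lipschitz function of $X_t$, and $\hat X_t$ is optimal under the mixture. Therefore
$$\bar R_T(\theta)\le2\,\mathbb E_\theta\Big[V\sum_{\theta'}w(\theta'\mid\tilde X^T)\,|\rho_{\theta'}-\rho_\theta|\Big]. \tag{6}$$
In particular, $\bar R_T(\theta)\le2\Lambda$, so we may assume $K\delta\le\Lambda/2$.

For a small constant $\eta\le1/2$, let $\mathcal E=\{|V-\Lambda|\le\eta K\delta\}$. By the Chernoff bound and the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $O(Ne^{-cK^2})$ to (6). We now work on $\mathcal E$. Let
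$$G=\big|\{v\in\mathbb Z^n:\|v\|\le N/2,\ |L(v)|\le\delta\}\big|\ge1 .$$
The corresponding points $\theta+v$ lie in $\mathbb N^n$. By (4), they contribute $\gtrsim GN^{-n-1}e^{-C_1\eta^2K^2}$ to the normalizing sum in (5).

We bound the contribution of the parameters with $|L(\theta')-\Lambda|>K\delta$ in two parts.

- Suppose $|L(\theta')-\Lambda|\le\Lambda/2$. Such points have norm $\asymp N$ and lie in $O(1)$ cubes of side $N/2$. Taking differences within each cube shows that $O(G)$ of them have $L(\theta')$ in any given interval of length $\delta$. Also, $|L(\theta')-V|\ge|L(\theta')-\Lambda|/2$. Summing over intervals and using (4), their contribution is $\lesssim GN^{-n-1}e^{-c_1K^2}$.
- Suppose $|L(\theta')-\Lambda|>\Lambda/2$. Then $d(V,L(\theta'))\gtrsim N$. Since $K^2\lesssim TN$, these points contribute at most $e^{-cTN}\lesssim N^{-n-1}e^{-c_1K^2}$.

The constants $c_1,C_1$ do not depend on $\eta$. For small $\eta$, the posterior mass of both parts is therefore $O(e^{-cK^2})$.

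Every remaining $\theta'$ satisfies $\|\theta'-\theta\|\le CN$ and
$$\Lambda|\rho_{\theta'}-\rho_\theta|\le|S(\theta'-\theta)|+|L(\theta'-\theta)|\le W(CN,K\delta)+K\delta .$$
Since $V\le2\Lambda$ on $\mathcal E$, substituting into (6) proves (2). ∎

### B. Proof of the Lower Bound in Theorem 4

By (3) and monotonicity in $\beta$, it suffices to show $\gamma_\beta\ge g(\beta)$ for $\beta\in[4/7,1]$. Retain three types, two of one kind and one of the other, and set the other coordinates of $v$ to zero. This can only decrease $W$.

Let $b(v)$ be the coordinate of the lone type and $\lambda_b$ its intensity. Either $S=\lambda_bb$ or $S=L-\lambda_bb$, so
$$\big||S(v)|-\lambda_b|b(v)|\big|\le|L(v)|. \tag{7}$$
Suppose that $\gamma_\beta<g(\beta)$. Fix $\gamma$ with $\max(1,\gamma_\beta)<\gamma<g(\beta)$, and put $h=\gamma/(\gamma-1)>2$. Uniformly over $v\in\mathbb Z^3$,
$$\|v\|\le N,\ \ |L(v)|\le N^{-\gamma}\quad\Longrightarrow\quad|b(v)|=o(N^\beta). \tag{8}$$
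In particular, for large $R$,
$$\|v\|\lesssim R,\ \ |b(v)|\ge R\quad\Longrightarrow\quad|L(v)|\gtrsim R^{-\gamma}. \tag{9}$$

*Minimal points.* Let $H_1<H_2<\cdots$ be the values of $R$ at which $\min\{|L(v)|:0<\|v\|\le R\}$ attains a new record. Let $u_i$ be a minimizer of norm $H_i$, and put $\ell_i=|L(u_i)|$. The $u_i$ are primitive and hence pairwise linearly independent. No nonzero integer point has $\|v\|<H_{i+1}$ and $|L(v)|<\ell_i$. Minkowski's first theorem gives $\ell_i\lesssim H_{i+1}^{-2}$.

Let $\omega_i=u_i\times u_{i+1}$. Since $\lambda\times\omega_i=L(u_{i+1})u_i-L(u_i)u_{i+1}$, we can write
$$\omega_i=t_i\lambda+r_i,\qquad\|r_i\|\lesssim\ell_iH_{i+1}\to0,\qquad|t_i|\asymp\|\omega_i\|. \tag{10}$$
Thus the planes $\omega_i^\perp$ converge to $\ker L$, which is not rational. It follows that $u_{i-1},u_i,u_{i+1}$ are linearly independent for infinitely many $i$.

If $i<j$ are consecutive indices with this property, then $u_i$ and $u_j$ span $\omega_i^\perp$. For large $i$, this plane differs from $\ker b$, so $b(u_i)\ne0$ or $b(u_j)\ne0$. We can therefore take arbitrarily large $i$ for which the triple is linearly independent and $b(u_i)\ne0$. For such $i$, write
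$$H=H_i,\quad H'=H_{i+1},\quad\ell=\ell_i,\quad\omega=\omega_i .$$

*Step 1: points outside the plane.* The body $\{\|v\|\le H',\ |L(v)|\le\ell\}$ has first minimum at least $1$. By Minkowski's second theorem, its third minimum is $\lesssim1/(\ell H'^2)$. So there is an integer point outside $\omega^\perp$ with norm $\lesssim1/(\ell H')$ and $|L|\lesssim H'^{-2}$.

Subtracting a multiple of $u_i$, with coefficient $O(1/(\ell H'^2))$, reduces $|L|$ to at most $\ell$ and keeps the norm $\lesssim1/(\ell H')$. The points $u_i$ and $u_{i+1}$ satisfy the same two bounds. Lemma 1 with $F=b$ and (9) now give $\ell\gtrsim(\ell H')^\gamma$, that is,
$$\ell\lesssim H'^{-h}. \tag{11}$$

*Step 2: multiples of minimal points.* Put $M_j=(H_j/\ell_j)^{1/(1+\gamma)}$, which increases with $j$ and is at least $H_j$ for large $j$. The point $\lfloor M_j/H_j\rfloor u_j$ has norm at most $M_j$ and $|L|\le M_j^{-\gamma}$. By (8),
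$$|b(u_j)|/H_j\lesssim M_j^{\beta-1}.$$
Let $M=M_i$. Since $|b(u_i)|\ge1$, we have $H\gtrsim M^{1-\beta}$. Together with $M^{1+\gamma}=H/\ell$ and (11), this yields
$$M^{\gamma+\beta}\gtrsim H'^h. \tag{12}$$
Moreover, both $u_i$ and $u_{i+1}$ make an angle $O(M^{\beta-1})$ with the line $\ker b\cap\ker L$. Hence
$$\|\omega\|\lesssim HH'M^{\beta-1}. \tag{13}$$

*Step 3: points in the plane.* By (10),
$$1\le|u_{i-1}\cdot\omega|\lesssim\|\omega\|\ell_{i-1}+\ell H'^2 .$$
The last term tends to zero by (11), so $\|\omega\|\gtrsim1/\ell_{i-1}\gtrsim H^2$. Put $R=\|\omega\|/H\gtrsim H$.

The lattice $\mathbb Zu_i+\mathbb Zu_{i+1}$ has covolume $\asymp\|\omega\|$. Reducing $u_{i+1}$ modulo $u_i$ gives a basis whose vectors have norm $O(R)$. The plane of this lattice is close to $\ker L$, on which $b$ does not vanish identically. Rounding as in Lemma 1 therefore gives a lattice point $v$ with $\|v\|\lesssim R$ and $|b(v)|\ge R$. Since $v\cdot\omega=0$, (10) implies
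$$|L(v)|\lesssim R\,\ell H'/\|\omega\|=H'M^{-1-\gamma}.$$
By (9) and (13), we also have $|L(v)|\gtrsim(H'M^{\beta-1})^{-\gamma}$. Thus
$$H'^{1+\gamma}\gtrsim M^{1+2\gamma-\beta\gamma}. \tag{14}$$

Combining (12) and (14) and letting $H'\to\infty$ shows that the left side of the identity
$$(1+\gamma)(\gamma+\beta)-h(1+2\gamma-\beta\gamma)=\frac{f_\beta(\gamma)}{\gamma-1} \tag{15}$$
is nonnegative. The right side is negative because $1<\gamma<g(\beta)$, a contradiction. ∎

### C. Proof of Attainability in Theorem 4

By (3), it suffices to construct an independent $\lambda$ with $\gamma_\beta(\lambda)\le g(\beta)$. Let $\pi$ be the projection of $\mathbb R^n$ that sets the noise coordinates to zero.

We use the following property of continued fractions, which holds for rational $\xi$ as well. If $q^*$ is the denominator of a convergent of $\xi$ and $(P,Q)\in\mathbb Z^2\setminus\{0\}$, then
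$$|Q|<q^*\quad\Longrightarrow\quad|Q\xi-P|\ge1/(2q^*). \tag{16}$$

#### Case 1: $\beta\le4/7$

Let $e_1,e_2,\dots$ run cyclically through the standard basis of $\mathbb R^n$, and put
$$\eta=(1,\dots,1)+\sum_{j\ge1}2^{-j!}e_j,\qquad\lambda=\alpha\,\pi\eta+(\eta-\pi\eta),\qquad\alpha\in[1,2].$$
The vector $\eta$ is independent. Indeed, for an integer point $v\ne0$, choose a large $j$ with $v\cdot e_j\ne0$. Then $v\cdot\eta$ differs from an element of $2^{-(j-1)!}\mathbb Z$ by a nonzero quantity of order $2^{-j!}$, so it is nonzero. Consequently, $\lambda$ is independent for all but countably many $\alpha$.

Let $N=2^l$ be large, and choose $j$ with $j!/\sqrt j\le l<j!\sqrt{j+1}$. The terms of $\eta$ before the $j$-th have common denominator $D=2^{(j-1)!}=N^{o(1)}$. The terms after it sum to $O(N^{-\sqrt{j+1}})$. Hence, for $\|v\|\le N$, the pair
$$\big(v\cdot\pi\eta,\ v\cdot(\eta-\pi\eta)\big)$$
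is within $N^{-10}$ of a set $\mathcal G$ consisting of $2N+1$ translates of $D^{-1}\mathbb Z^2$, one for each value of $v\cdot e_j$.

Fix $\gamma\in(2,3)$. If $W(N,N^{-\gamma})\ge4/N$, then some $(s,z)\in\mathcal G$ satisfies
$$1/N\le|s|\lesssim N,\qquad|\alpha s+z|\le2N^{-\gamma},\qquad|z|\le2|s|+1 .$$
There are $O(ND^2\max(1,R)^2)$ points of $\mathcal G$ with $R\le|s|<2R$ and $|z|\le2|s|+1$. Each accounts for an interval of values $\alpha$ of length $O(N^{-\gamma}/R)$. Summing over dyadic $R$, the set of such $\alpha$ has measure $O(N^{2-\gamma}D^2\log N)$, which is summable in $l$.

By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $W(N,N^{-\gamma})<4/N$ for every rational $\gamma\in(2,3)$ and all large dyadic $N$. Monotonicity of $W$ gives $\gamma_\beta\le\gamma_0\le2$. ∎

#### Case 2: $\beta=1$

Let $v^{(1)},v^{(2)},\dots$ list every nonzero integer point infinitely often. Start with a large integer $Q_1$ and $a_1=Q_1(1,\dots,1)$. Given $a_i\in\mathbb Z^n$ and $Q_i$, proceed as follows.

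- Choose $y_i\in\mathbb Z^n$ with $\|y_i-i\,\pi a_i/Q_i\|\le2$ and $v^{(i)}\cdot y_i\ne0$. This is possible by rounding and, if necessary, adding a standard basis vector.
- Put $A_i=\lceil Q_i^\varphi\rceil$. Let $\zeta_i=C_i/D_i=[0;A_i,1,\dots,1]$ in lowest terms, with so many ones that $D_i\ge Q_i^{\,i}$.
- Set $a_{i+1}=D_ia_i+C_iy_i$ and $Q_{i+1}=D_iQ_i$.

Then $\zeta_i\asymp Q_i^{-\varphi}$, and $a_i/Q_i$ converges to
$$\lambda=(1,\dots,1)+\sum_{i\ge1}\frac{\zeta_i}{Q_i}\,y_i .$$
For large $Q_1$, induction shows that all partial sums lie in $[1/2,3/2]^n$. Moreover, $\|y_i-i\pi\lambda\|=O(1)$.

If $v\in\mathbb Z^n$ and $L(v)=0$, then the integer $v\cdot a_i=v\cdot(a_i-Q_i\lambda)$ tends to zero. So $v\cdot a_i$, and hence $v\cdot y_i$, vanish for all large $i$. This forces $v=0$, so $\lambda$ is independent.

Fix $\varepsilon>0$, let $N$ be large, and suppose that $\|v\|\le N$ and $|S(v)|\ge\varepsilon N$. Choose $i$ with
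$$Q_i^\varphi/i^2<N\le Q_{i+1}^\varphi/(i+1)^2 .$$
Then $i\to\infty$ and $i=N^{o(1)}$. The integers $J_j=v\cdot y_j=jS(v)+O(N)$ satisfy $N\le|J_j|\lesssim jN$ for $j\ge i$. Put
$$I=v\cdot a_{i+1}=D_i\,(v\cdot a_i+\zeta_iJ_i).$$
The series for $\lambda$ gives
$$Q_{i+1}L(v)=I+(1+o(1))\,\zeta_{i+1}J_{i+1},\qquad|\zeta_{i+1}J_{i+1}|\lesssim1/i .$$

Suppose first that $I\ne0$. We claim that
$$|v\cdot a_i+\zeta_iJ_i|\gtrsim1/\max(|J_i|,A_i).$$
If $|J_i|\ge D_i$, this follows from $|I|\ge1$. Otherwise it follows from (16), because the convergent denominators of $\zeta_i$ grow by factors of at most $2$ from $A_i$ onwards. Since $A_i\le N^{1+o(1)}$ and $Q_i\le N^{1/\varphi+o(1)}$, we obtain
$$|L(v)|\ge N^{-1-1/\varphi-o(1)}=N^{-\varphi-o(1)} .$$

Suppose next that $I=0$. Then $D_i$ divides $J_i\ne0$. As $D_i\ge Q_{i+1}^{1-1/(i+1)}$, this implies $Q_{i+1}\le N^{1+o(1)}$, and
$$|L(v)|\gtrsim NQ_{i+1}^{-1-\varphi}\ge N^{-\varphi-o(1)} .$$
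Since $\varepsilon$ was arbitrary, $\gamma_1\le\varphi$. ∎

#### Case 3: $n=3$ and $4/7<\beta<1$

Let $\gamma=g(\beta)\in(\varphi,2)$, and define
$$h=\frac{\gamma}{\gamma-1},\qquad\kappa=\frac{1+\gamma}{1+\gamma-h}.$$
Since $0<1+\gamma-h<1$, we have $\kappa>1+\gamma>h$. The definition of $\kappa$ and the vanishing of (15) give
$$(1+\gamma)(1-1/\kappa)=h,\qquad\gamma+\beta=\kappa h(1-\beta),\qquad\gamma+\beta\ge h. \tag{17}$$

We construct $\xi\in(0,1)$ together with a subsequence $p_i/q_i$ of its convergents. Let $q_1$ be a large Fibonacci number. The partial quotient following $p_i/q_i$ is $\lceil q_i^{h-1}\rceil$, all other partial quotients are $1$, and $q_{i+1}$ is the first convergent denominator exceeding $q_i^\kappa$. As $\kappa>h$, we have
$$q_{i+1}\asymp q_i^\kappa,\qquad d_i:=q_i\xi-p_i,\qquad|d_i|\asymp q_i^{-h}.$$
Take
$$\lambda=\Big(1,\ \xi,\ 1+\sum_{i\ge1}d_i\Big),$$
where the types are ordered so that the third is the lone one.

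Fix $\varepsilon>0$. We show that, for large $N$ and $v=(v_1,v_2,b)\in\mathbb Z^3$,
$$\|v\|\le N,\ \ |b|\ge\varepsilon N^\beta\quad\Longrightarrow\quad|L(v)|\gtrsim N^{-\gamma}. \tag{18}$$
By (7), this implies $\gamma_\beta\le\gamma$. It also implies that $\lambda$ is independent: large multiples of a relation with $b\ne0$ would violate (18), and a relation with $b=0$ would make $\xi$ rational.

For a small constant $c$, choose $i$ with $cq_i^{h-1}<N\le cq_{i+1}^{h-1}$. Write $q=q_i$ and $(p',q',d')=(p_{i+1},q_{i+1},d_{i+1})$. Since $h-1=1/(\gamma-1)$, we have $q\lesssim N^{\gamma-1}\le q'$. Put
$$A=\sum_{j\le i}q_j\in[q,2q],\qquad r=\sum_{j>i}d_j=(1+o(1))d'.$$
Then, for an integer $P$,
$$L(v)=Q\xi-P+br,\qquad Q=v_2+bA,\qquad|Q|\le3Nq .$$
We take $c$ so small that $|br|\le1/(4q')$.

*Suppose that $(P,Q)$ is not an integer multiple of $(p',q')$.* We have $q'(Q\xi-P)=Qd'+(Qp'-Pq')$ and $Qd'=O(q/q')$. Hence $|Q\xi-P|\ge1/(2q')$, and consequently $|L(v)|\ge|Q\xi-P|/2$.

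We also have $|Q\xi-P|\gtrsim1/(Nq)$. If $3Nq\ge q'$, this was just shown. Otherwise, it follows from (16): since $Nq\gtrsim q^h$, the first convergent denominator exceeding $3Nq$ is $O(Nq)$. Thus $|L(v)|\gtrsim1/(Nq)\gtrsim N^{-\gamma}$.

*Suppose that $(P,Q)=t(p',q')$ with $t\in\mathbb Z$.* Then
$$|t|q'\le N+2|b|q. \tag{19}$$
Since $N/q'\le N^{2-\gamma}$ and $2-\gamma<\beta$, we get $t=o(|b|)$. Therefore $|L(v)|=|td'+br|\gtrsim|b|q'^{-h}$. It remains to show that $|b|N^\gamma\gtrsim q'^h$. This follows from (17) in each of three cases.

- If $t=0$, then $N\ge|v_2|\ge|b|q\gtrsim N^\beta q$. Hence $|b|N^\gamma\gtrsim N^{\gamma+\beta}\gtrsim q^{\kappa h}\asymp q'^h$.
- If $N\ge q'/2$, then $|b|N^\gamma\gtrsim q'^{\gamma+\beta}\ge q'^h$.
- If $t\ne0$ and $N<q'/2$, then (19) gives $N\ge|b|\gtrsim q'/q\asymp q'^{1-1/\kappa}$. Hence $|b|N^\gamma\gtrsim q'^h$.

This proves (18). ∎

### D. Proof of Theorem 5

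We use the notation of Appendix A. Exchanging signal and noise preserves the loss, so we may assume $\lambda_1>\lambda_2$. With $r=1-\lambda_2/\lambda_1>0$, we have
$$\theta'_1+\theta'_2=L(\theta')/\lambda_1+r\theta'_2. \tag{20}$$

*Lower bound.* Since $\lambda_2/\lambda_1$ is badly approximable, it has a convergent denominator of order $N$ below $N/4$. Its first $\lfloor N/4\rfloor$ multiples are therefore $O(1/N)$-dense modulo one. So there is $\theta^*\in\mathbb N^2$ with $\theta_2^*\le N/4$ and $|L(\theta^*)-\Lambda|\lesssim1/N$.

With probability tending to one, $|V-\Lambda|\le\delta\log N$. On this event, the weight of $\theta^*$ in (5) is at least
$$w(\theta^*)\exp\big(-O(\log^2N+T/N^3)\big),\qquad w(\theta^*)\ge e^{-O(N)} .$$

Fix a small $\eta>0$. The parameters with $|L(\theta')-\Lambda|>\eta N$ have total weight at most $e^{-c_\eta TN}$. There are $O(N^2)$ other parameters, and by (20), those with $\theta'_2\ge N/2$ satisfy $w(\theta')\le2^{-rN/8}w(\theta^*)$. For $C\le T\le cN^4$, with $C$ large and $c$ small, the posterior therefore concentrates on parameters with $|L(\theta')-\Lambda|\le\eta N$ and $\theta'_2<N/2$.

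These parameters satisfy $1-\rho_{\theta'}\le\frac23(1-\rho_\theta)$, so $\rho_{\theta'}-\rho_\theta\gtrsim1$. If in addition $|\tilde X_t-\Lambda|\le N^{2/3}$, which has probability tending to one, then every median of the mixture exceeds $S(\theta)$ by an amount of order $N$. Thus $\bar R_T(\theta)\gtrsim N$.

*Upper bound.* Every $\theta'\ne\theta$ satisfies $|L(\theta')-\Lambda|\gtrsim1/N$. For small $\eta$, on the event $|V-\Lambda|\le\eta/N$, (4) gives
$$d(V,L(\theta'))-d(V,\Lambda)\gtrsim N^{-3}.$$
Since $w(\theta)\ge2^{-4N}$, the posterior odds against $\theta$ are then at most $2^{4N}e^{-cT/N^3}$. The complementary event has probability at most $2e^{-cT/N^3}$. The bound (6) holds for every prior, and with the Cauchy–Schwarz inequality it gives $\bar R_T(\theta)\le e^{-N}$ for $T\ge CN^4$. ∎
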